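# A Channel-Independent Frame Length for Near-Optimal Scheduling over Totally Positive Fading Channels with ARQ Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study downlink scheduling under an average energy budget when each channel is a hidden Markov process, observed only through ARQ-type feedback. The channels may have any number of ordered states, or a continuum. We assume that their transition and feedback kernels are totally positive of order two (TP2), as in Gauss–Markov Rayleigh fading. For a fixed set of transmission modes, we prove that knowing the hidden state at the start of a $T$-slot frame is worth $O(T^{-1/5})$ per slot, with a constant that does not depend on the channel. For $N$ independent channels that satisfy a mild mixing condition, this yields a queue-based index policy that supports every arrival rate within the $\epsilon$-interior of the stability region. The policy uses frames of $O(\epsilon^{-5})$ slots and $O(N)$ operations per slot. For $K$-state channels, its tables are computed in $NK^2\,2^{O(\epsilon^{-5})}$ operations. A variant needs no channel statistics. Without total positivity, the stability region of even one link has no additive polynomial-time approximation scheme, unless NP has subexponential algorithms.

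## I. Introduction

A wireless scheduler that knows the current channel states can stabilize the network by weighting rates with queue lengths [1]. Often it sees only the acknowledgments of its own past transmissions. Because fading is correlated in time, each transmission then serves two purposes: it carries data, and it measures the channel.

This problem is best understood for two-state ON/OFF channels, where an acknowledgment reveals the state. Ouyang, Eryilmaz and Shroff [2] showed that, under a limit on the average number of transmissions, a frame-based policy that multiplies queue length by Whittle's index [3], [4] is throughput optimal. Per-slot limits are treated for the same channels in [5]–[8]. Among the directions left open in [2] are larger state spaces, feedback from unscheduled users, and power adaptation.

Larger state spaces change the problem substantially. With two states, the scheduler needs to remember only its last observation and the age of that observation. With many fading levels, one bit no longer reveals the state, and the belief depends on the whole history. Index heuristics have been proposed for multi-state channels [9], but even a single link is now a Partially Observable Markov Decision Process (POMDP) with a high-dimensional belief.

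General POMDPs are hard to approximate [10], and their long-run values are not computable [11]. Positive results rely on additional structure.

- Kara and Yüksel [12] use filter stability, with constants that deteriorate as the hidden chain slows down.
- Golowich, Moitra and Rohatgi [13] use observability, which requires at least as many observations as states. They ask what can be guaranteed when there are fewer.
- Recent work treats decodable [14] and revealing [15] models, in which the observations can identify the state.

ARQ over a slowly fading multi-level channel falls outside the last two settings, and gets no uniform guarantee from the first. For passive prediction, a memory logarithmic in the number of states suffices without any mixing assumption [16]. In that problem, however, the observations are free.

In this paper, we show that a natural multi-state form of positive correlation is enough. Our contributions are as follows.

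- For TP2 channels, we bound the value of knowing the hidden state at the start of a frame by $O(T^{-1/5})$ per slot (Proposition 1). The constant depends only on the number of transmission modes and their energy costs. It does not depend on the number of states, the speed of fading or the quality of the feedback. No such bound can be better than $T^{-1/2}$.

- For independent, mixing TP2 channels under an average budget, we give an $\epsilon$-throughput-optimal policy that multiplies queue lengths by precomputed indices (Proposition 2). It allows rate adaptation, power adaptation and reports from idle users, and it needs no indexability. For finite-state channels we obtain an additive approximation scheme for the stability region, polynomial in the input size and exponential in $\epsilon^{-5}$ (Corollary 1).

- We show that a single scheduler, which knows no channel statistics, is $\epsilon$-throughput optimal for all these channels at once (Proposition 3).

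- We show that, without the TP2 assumption on the transitions, no such approximation scheme exists unless NP has subexponential algorithms (Proposition 4). This holds for one user with one transmission mode.

The proof starts from Lovejoy's monotonicity argument for POMDPs [17]. The new steps are a bound on the value of information (Lemma 2) and a stopping argument that makes the bound independent of the channel. The stopping argument charges losses to a bounded amount of learning, in the spirit of [18].

## II. System Model

### A. Downlink Scheduling Problem

A base station serves $N$ users over dedicated channels in slotted time. The state $X_i[t]$ of channel $i$ is a stationary Markov chain on a closed set $\mathcal X_i\subseteq\mathbb R$, with kernel $P_i$ and marginal law $\pi_i$. The channels are independent, and the scheduler neither sees nor affects their states.

In each slot, every user is assigned a mode $a\in\{0,1,\dots,m\}$, where $m\ge1$. Mode $0$ is idle and has energy cost $e_0=0$. The other modes have costs $1\le e_a\le\bar e$.

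At the end of the slot, the user returns a symbol $Y$ from a finite ordered set $\mathcal Y$. Given state $x$ and mode $a$, this symbol equals $y$ with probability $o_{i,a}(x,y)$, independently of everything else. The amount of data delivered is $r_a(Y)\in[0,1]$, where $r_a$ is nondecreasing and $r_0=0$. For plain ARQ, $\mathcal Y=\{\text{NACK}<\text{ACK}\}$, a mode is a rate–power pair, and the idle mode returns a constant symbol.

Let $R_i[t]$ and $e_i[t]$ denote the data delivered and the energy spent. Policies may depend on the entire observed history, and must satisfy

$$\limsup_{t\to\infty}\frac1t\,\mathbb E\sum_{u<t}\sum_{i=1}^N e_i[u]\le M. \tag{1}$$

### B. Channel Assumptions

A nonnegative function $k$ is TP2 if $k(x,y)k(x',y')\ge k(x,y')k(x',y)$ whenever $x<x'$ and $y<y'$. Dropping the user index, we use the following assumptions.

**(A1)** $P$ has a TP2 density with respect to some $\sigma$-finite measure.

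**(A2)** Each $o_a$ is TP2.

**(A3)** $\sum_n d_n<\infty$, where $d_n^2=\int\|P^n(x,\cdot)-\pi\|_1^2\,\pi(dx)$.

For plain ARQ, (A2) says that success is more likely in better states. Assumption (A3) is used only for queue stability, and no policy parameter depends on it. It holds for every finite irreducible aperiodic chain.

The following channels satisfy (A1).

1. *ON/OFF channels.* Here (A1) reads $p_{11}\ge p_{01}$. With $m=\bar e=1$, this covers the model of [2].
2. *Birth–death fading with any number of levels,* provided that $P(x,x)P(x{+}1,x{+}1)\ge P(x,x{+}1)P(x{+}1,x)$. Holding probabilities of at least $1/2$ suffice.
3. *Gauss–Markov Rayleigh fading* with correlation $\rho\in[0,1)$. The transition density of the envelope has the form $\phi(x)\psi(y)I_0(cxy)$. It is TP2 because $I_0(cxy)$ is a power series in $xy$ with nonnegative coefficients. Pinsker's inequality gives $d_n^2\le-2\ln(1-\rho^{2n})$ for $n\ge 1$, so (A3) also holds.

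### C. Network Stability Region

Arrivals $A_i[t]\ge0$ are i.i.d. over time and independent of the channels, with mean $\lambda_i$ and finite second moment. The queues start empty and evolve as

$$q_i[t+1]=\max\{q_i[t]-R_i[t],0\}+A_i[t].$$

As in [2], dummy data are sent when a queue runs out. The system is *stable* if $\limsup_t \frac1t\sum_{u<t}\sum_i\mathbb E q_i[u]<\infty$. The *stability region* $\Lambda$ is the closure of the set of rate vectors that some policy satisfying (1) can stabilize.

A policy is *$\epsilon$-throughput optimal* if it satisfies (1) and stabilizes the system whenever $\lambda+\epsilon\mathbf 1\in\Lambda$.

## III. Priced Throughput Maximization over a Frame

In this section we consider one backlogged user, who pays a price $\omega\ge0$ per unit of energy.

### A. Plans and the Genie-Aided Value

A *belief* $b$ is a probability law on $\mathcal X$, and $b(h)$ denotes $\int h\,db$. An $n$-slot *plan* chooses each mode as a function of the feedback received since the plan began. There are finitely many such plans.

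Let $V_n(b)$ be the largest expected value of $\sum_{t<n}(R[t]-\omega e[t])$ over all plans, when $X[0]\sim b$. Randomization does not increase this value. If a genie first reveals $X[0]$, the value becomes

$$U_n(b)=\int V_n(\delta_x)\,b(dx)\ \ge\ V_n(b).$$

Repeating the best $T$-slot plan earns $V_T(\pi)/T$ per slot. No policy earns more than $U_T(\pi)/T$ in the long run, since the state at the start of a frame is at least as useful as the past. Hence $U_T-V_T$ bounds the cost of forgetting everything between frames.

### B. The Value of Channel State Information

Define

$$f_a(x)=\sum_y o_a(x,y)r_a(y),\qquad s=\sum_{a=1}^m f_a,\qquad F_n=\sum_{t<n}P^ts .$$

The function $s$ measures the present quality of the channel. The function $F_n$ measures its expected total quality over $n$ slots, and does not depend on the policy.

We write $b\preceq b'$ for the likelihood ratio order. It means that $b$ and $b'$ have densities with respect to a common measure such that $b(x')b'(x)\le b(x)b'(x')$ for all $x<x'$.

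**Lemma 1.** *Under (A1) and (A2), the functions $f_a$, $s$ and $F_n$ are nondecreasing. Moreover, if $b\preceq b'$, then*

$$0\le V_n(b')-V_n(b)\le b'(F_n)-b(F_n).$$

Let $\hat x$ be the smallest median of $b$. For a bounded nondecreasing function $h$, define its *spread* under $b$ as

$$D_b(h)=b\big(|h-h(\hat x)|\big).$$

**Lemma 2.** *Under (A1) and (A2), $U_n(b)-V_n(b)\le 2D_b(F_n)$.*

Thus the genie helps only to the extent that it predicts one number, the total quality of the frame. Under slow fading, this spread can be of order $n$. The next lemma will show that, in this case, either the present quality is already known or a measurement is informative about the total.

**Lemma 3.** *For bounded nondecreasing $g$ and $h$, $\operatorname{Cov}_b(g,h)\ge D_b(g)D_b(h)$.*

Lemmas 1–3 are proven in Appendix A.

### C. A Bound That Does Not Depend on the Channel

The following proposition is our main result. Its proof is given in Appendix B.

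**Proposition 1.** *(i) Under (A1) and (A2), for every belief $b$, price $\omega\ge0$ and frame length $T\ge1$,*

$$\frac{U_T(b)-V_T(b)}{T}\ \le\ \delta_T:=\frac94\Big(\frac{m^4\bar e}{T}\Big)^{1/5}. \tag{2}$$

*(ii) For every $T$, there are a two-state channel satisfying (A1) and (A2) with $m=\bar e=1$, a belief and a price for which the left side of (2) is at least $1/(24\sqrt T)$.*

**Remarks:**

(1) The proof uses a policy with two phases. While the spread of $F$ is large, the policy acts myopically and occasionally sends a random probe. Once the spread is small, it commits to an optimal plan, which is nearly as good as the genie by Lemma 2. In the first phase, the myopic loss is at most the spread of $s$. By Lemma 3, whenever both spreads are large, a probe moves a bounded martingale appreciably. This cannot happen often.

(2) For a fixed channel satisfying (A3), the loss per slot is $O(1/T)$. Indeed, a median minimizes the mean absolute deviation, so Lemma 2 gives $U_T(\pi)-V_T(\pi)\le 2m\sum_n d_n$. The purpose of (2) is to be uniform over channels.

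(3) The bound fails without (A1). Let an ON/OFF channel cycle through a de Bruijn sequence of order $T$, with a uniform initial phase. Any $T$ consecutive slots then look like fair coins. At $\omega=1/2$, we have $V_T=0$ and $U_T=T/4$.

## IV. Queue-Based Index Policy over Time Frames

### A. Indices

For a $T$-slot plan $\theta$, let $\mu_i(\theta)$ and $c_i(\theta)$ be the mean throughput and energy per slot of user $i$, starting from $\pi_i$. The best priced value per slot is

$$v_i(\omega)=\max_\theta\,[\mu_i(\theta)-\omega c_i(\theta)].$$

This function is convex and piecewise linear, and it vanishes for $\omega\ge1$. Let $1\ge W_{i,1}>\dots>W_{i,J_i}>0$ be its breakpoints, and set $W_{i,J_i+1}=0$. For $j\ge1$, let $\theta_{i,j}$ be a plan that is optimal on $[W_{i,j+1},W_{i,j}]$. Let $\theta_{i,0}$ be the idle plan.

The number $W_{i,j}$ is the price below which plan $j$ is preferred to plan $j-1$. It plays the role of Whittle's index, but is attached to a plan rather than a belief, so it always exists.

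**Lemma 4.** *Under (A1) and (A2), for all $\lambda\in\Lambda$, $q\ge0$ and $z\ge0$,*

$$\sum_i q_i\lambda_i-zM\le\sum_i q_i\big[v_i(z/q_i)+\delta_T\big],$$

*where terms with $q_i=0$ are zero.*

### B. The Policy and Its Performance

Following [19], we enforce (1) through a virtual queue with $z[0]=0$ and

$$z[t+1]=\max\Big\{z[t]+\sum_i e_i[t]-M,\,0\Big\}.$$

For $\epsilon\in(0,1)$, we set

$$T=\big\lceil (9/(2\epsilon))^5\,m^4\bar e\big\rceil,\qquad\text{so that }\delta_T\le\epsilon/2. \tag{3}$$

> **Policy Plan-Index$(\epsilon)$.** At the start of frame $k$:
> 1. Draw $\xi$ uniformly from $[0,\epsilon/(2\bar e)]$.
> 2. For each user $i$, find the largest $j$ such that $q_i[kT]\,(W_{i,j}-\xi)>z[kT]$. If there is none, take $j=0$.
> 3. Serve user $i$ by plan $\theta_{i,j}$ for the next $T$ slots.

**Proposition 2.** *Under (A1)–(A3), Plan-Index$(\epsilon)$ is $\epsilon$-throughput optimal.*

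Lemma 4 and Proposition 2 are proven in Appendix C.

**Corollary 1.** *Fix $m$, $\bar e$ and $|\mathcal Y|$. Suppose that the channels satisfy (A1)–(A3) and have at most $K$ states, and that all data are rational.*

*(i) The tables of Plan-Index$(\epsilon)$ can be computed in $NK^2\,2^{O(\epsilon^{-5})}$ arithmetic operations. The policy then takes $O(N)$ operations per slot, averaged over a frame.*

*(ii) For any weights $w\ge0$, the value $\max_{\lambda\in\Lambda}\sum_iw_i\lambda_i$ can be computed to within $\epsilon\sum_iw_i$ in time $2^{O(\epsilon^{-5})}$ times a polynomial in the input size.*

**Proof:** (i) Put $B=(m+1)|\mathcal Y|$. The tree of modes and feedback has $O(B^T)$ nodes, and the belief at each node costs $O(K^2)$ operations. Run backward induction with $\omega$ as a parameter. A sum or maximum of convex piecewise linear functions has at most as many pieces as its arguments have in total. Each value function therefore has at most $B^T$ pieces, which gives the offline bound. Step 2 is a binary search costing $O(T\log B)$ per user and frame.

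(ii) Maximize $\sum_iw_i\mu_i$ over mixtures of the tabulated plans, subject to $\sum_ic_i\le M$. By linear programming duality, the optimum equals $\min_{z\ge0}[zM+\sum_iw_iv_i(z/w_i)]$. By Lemma 4, the desired value exceeds this by at most $\delta_T\sum_iw_i$. Conversely, the throughput vector of any feasible mixture lies in $\Lambda$, as shown in Appendix C. ∎

**Remarks:**

(1) In [2], the frame length needed for stability depends on how fast the beliefs mix. Here a frame may be far shorter than the coherence time. The queue lengths themselves still depend on the speed of fading.

(2) The dither $\xi$ makes the choice of plan vary smoothly with the queues. It prevents small queue fluctuations, which are correlated with the hidden state, from deciding which plan is used.

### C. Scheduling without Channel Statistics

The set $\Theta$ of all $T$-slot plans is finite and, by (3), the same for all channels. The scheduler can therefore search it online. Let $H=\lceil 450\,\bar e^2\epsilon^{-2}|\Theta|\ln|\Theta|\rceil$.

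> **Policy Plan-Learn$(\epsilon)$.** Group the frames into periods of $H$ frames. At the start of a period, read $q_i$ and $z$. If $z\ge q_i$, user $i$ idles for the period. Otherwise, start a new run of the bandit algorithm Exp3 [20] with arm set $\Theta$. It selects one plan per frame, and its reward is the frame average of $R_i-(z/q_i)e_i$, rescaled from $[-\bar e,1]$ to $[0,1]$.

**Proposition 3.** *Plan-Learn$(\epsilon)$ uses no knowledge of $P_i$, $o_{i,a}$ or $\lambda$, and is $\epsilon$-throughput optimal for every system satisfying (A1)–(A3).*

The proof is given in Appendix C. Since $|\Theta|$ is doubly exponential in $T$, this is a statement about what is possible, not a practical design.

## V. Channels without Total Positivity

Under an average budget the users decouple, and one might suspect that this alone makes the problem tractable. The next result shows otherwise.

Consider one user with $m=\bar e=1$. Each hidden state is either ON or OFF. A transmission delivers one packet exactly when the state is ON, and is answered by ACK or NACK. Idling gives no feedback. The input is a finite irreducible aperiodic chain and a budget $M$. Ordering the OFF states below the ON states satisfies (A2), and (A3) holds, so only (A1) is dropped.

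**Proposition 4.** *Suppose that, for every fixed $\epsilon>0$, some polynomial-time algorithm computes $\max\Lambda$ to within $\epsilon$ for these systems. Then $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{n^\zeta})$ for every $\zeta>0$.*

The proof is given in Appendix D. In contrast to the usual POMDP reductions [10], the scheduler cannot influence the hidden state, and it may observe every slot at bounded cost. The reduction makes one hidden bit valuable by using it to locate further hidden bits cheaply.

## VI. Conclusion

For TP2 fading channels with ARQ-type feedback, the planning horizon needed for accuracy $\epsilon$ is polynomial in $1/\epsilon$ and independent of the channel. Under an average budget, this extends queue-weighted index scheduling from two-state channels to ordered state spaces of any size, with rate and power adaptation.

The guarantees are additive, and the offline computation is exponential in $\epsilon^{-5}$. Whether a fully polynomial scheme exists is open. So is the best exponent in (2), which lies between $1/5$ and $1/2$. Per-slot interference constraints and hybrid ARQ with combining are not covered.

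## Appendix A: Proofs of Lemmas 1–3

### A. Proof of Lemma 1

We use two standard properties of the likelihood ratio order [21]. If $b\preceq b'$, then $b(h)\le b'(h)$ for bounded nondecreasing $h$, and $bP\preceq b'P$ for a TP2 kernel $P$.

Apply these to point masses and to the rows of $o_a$. They show that $P$ preserves nondecreasing functions, and that $\Pr(Y\ge y\mid x,a)$ is nondecreasing in $x$. Hence $f_a$, $s$ and $F_n$ are nondecreasing.

Let $\Psi(b,a,y)$ be the next belief, obtained by multiplying $b$ by $o_a(\cdot,y)$, normalizing, and applying $P$. Suppose $b\preceq b'$ and $y\le y'$. Multiplying the inequality that defines $\preceq$ by the TP2 inequality for $o_a$ shows that the two posteriors are ordered. Therefore $\Psi(b,a,y)\preceq\Psi(b',a,y')$.

The feedback $Y'$ under $b'$ stochastically dominates the feedback $Y$ under $b$, so the two can be coupled with $Y\le Y'$. It follows that $b\mapsto\mathbb E\,\varphi(\Psi(b,a,Y))$ is nondecreasing in $\preceq$ whenever $\varphi$ is.

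The Bellman equation is

$$V_n(b)=\max_a\big\{b(f_a)-\omega e_a+\mathbb E V_{n-1}(\Psi(b,a,Y))\big\}.$$

For every mode $a$, we have $b(F_n)=b(s)+\mathbb E[\Psi(b,a,Y)(F_{n-1})]$. Hence $\tilde V_n(b):=b(F_n)-V_n(b)$ satisfies

$$\tilde V_n(b)=\min_a\big\{b(s-f_a)+\omega e_a+\mathbb E\tilde V_{n-1}(\Psi(b,a,Y))\big\}.$$

Both $f_a$ and $s-f_a$ are nondecreasing. By induction, as in [17], both $V_n$ and $\tilde V_n$ are nondecreasing in $\preceq$. These are the two claimed inequalities. ∎

### B. Proof of Lemma 2

Let $\Delta^\pm=b\big((F_n-F_n(\hat x))^\pm\big)$. Lemma 1, applied to point masses, gives

$$U_n(b)\le V_n(\delta_{\hat x})+\Delta^+.$$

Let $b^+$ be $b$ conditioned on $\{X\ge\hat x\}$, an event of probability at least $1/2$. Then $\delta_{\hat x}\preceq b^+$ and $b\preceq b^+$. Also,

$$b^+(F_n)\le F_n(\hat x)+2\Delta^+,\qquad b(F_n)=F_n(\hat x)+\Delta^+-\Delta^-.$$

Using both inequalities of Lemma 1, we get

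$$V_n(b)\ge V_n(b^+)-b^+(F_n)+b(F_n)\ge V_n(\delta_{\hat x})-\Delta^+-\Delta^-.$$

Therefore $U_n(b)-V_n(b)\le2\Delta^++\Delta^-\le2D_b(F_n)$. ∎

### C. Proof of Lemma 3

Subtract constants so that $g(\hat x)=h(\hat x)=0$. Then $gh=g^+h^++g^-h^-$. Write $g_\pm=b(g^\pm)$ and $h_\pm=b(h^\pm)$.

The nondecreasing functions $g^+$ and $h^+$ vanish outside $\{X>\hat x\}$, which has probability at most $1/2$. Chebyshev's association inequality, applied conditionally on this event, gives $b(g^+h^+)\ge2g_+h_+$. This is trivial if the event is null. In the same way, $b(g^-h^-)\ge2g_-h_-$. Hence

$$\operatorname{Cov}_b(g,h)\ge2g_+h_++2g_-h_--(g_+-g_-)(h_+-h_-)=(g_++g_-)(h_++h_-).\qquad∎$$

## Appendix B: Proof of Proposition 1

### A. The Two-Phase Policy

Put $\kappa=(m^4\bar e/T)^{1/5}$. If $\omega\ge1$, then $U_T=V_T=0$. If $\kappa>1$, the claim follows from $0\le V_T\le U_T\le T$. We therefore assume $\omega<1$ and $\kappa\le1$, and set

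$$\gamma=\kappa/2,\qquad\eta=\kappa/(2\bar e).$$

We first define a probing process over the whole frame. In each slot $t$, independently draw $I_t\sim\text{Bernoulli}(\eta)$ and a mode $a_t$ uniform on $\{1,\dots,m\}$. Let $Y_t$ be the feedback that mode $a_t$ would produce.

Let $\mathcal G_t$ be generated by $I_u$ for $u<t$, together with those pairs $(a_u,Y_u)$, $u<t$, for which $I_u=1$. Let $b_t$ be the law of $X[t]$ given $\mathcal G_t$, and let $\hat x_t$ be its smallest median. Define

$$\alpha_t=D_{b_t}(s),\qquad\beta_t=D_{b_t}(F_{T-t}),\qquad\sigma=\min\{t:\beta_t\le\gamma T\}.$$

Since $\beta_T=0$, $\sigma$ is a stopping time bounded by $T$.

Write $g_a=f_a-\omega e_a$ and $g^*=\max_ag_a$. The policy acts as follows.

- In a slot $t<\sigma$ with $I_t=1$, it uses mode $a_t$.
- In a slot $t<\sigma$ with $I_t=0$, it uses a mode $\hat a$ that maximizes $g_a(\hat x_t)$, and ignores the feedback.
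- From slot $\sigma$ on, it follows an optimal $(T-\sigma)$-slot plan for the belief $b_\sigma$.

The policy knows $b_t$ for all $t\le\sigma$, so it can be implemented. Its expected reward is thus at most $V_T(b)$.

### B. Comparison with the Genie

When the state is known, the feedback carries no information. Hence

$$V_n(\delta_x)=g^*(x)+V_{n-1}(\delta_xP)\le g^*(x)+U_{n-1}(\delta_xP).$$

Integrating gives $U_n(b)\le b(g^*)+U_{n-1}(bP)$. Since $U_n$ is linear in the belief and $\mathbb E[b_{t+1}\mid\mathcal G_t]=b_tP$, the process $\sum_{u<t}b_u(g^*)+U_{T-t}(b_t)$ is a submartingale. By optional stopping,

$$U_T(b)\le\mathbb E\Big[\sum_{t<\sigma}b_t(g^*)+U_{T-\sigma}(b_\sigma)\Big]. \tag{4}$$

In a probing slot, the mean reward falls short of $g^*$ by at most $(1-\omega)+\omega\bar e\le\bar e$. In any other slot before $\sigma$, the choice of $\hat a$ gives, for every $a$ and $x$,

$$g_a(x)-g_{\hat a}(x)\le[f_a(x)-f_a(\hat x_t)]+[f_{\hat a}(\hat x_t)-f_{\hat a}(x)]\le|s(x)-s(\hat x_t)|.$$

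The last step holds because all the $f_a$ are nondecreasing. One bracket is therefore nonpositive, and the other is at most $|s(x)-s(\hat x_t)|$.

Given $\mathcal G_t$, the policy thus earns at least $b_t(g^*)-\eta\bar e-\alpha_t$ in a slot $t<\sigma$. From slot $\sigma$ on, it earns $V_{T-\sigma}(b_\sigma)$, which is at least $U_{T-\sigma}(b_\sigma)-2\gamma T$ by Lemma 2. Comparing with (4),

$$U_T(b)-V_T(b)\le\eta\bar eT+2\gamma T+\mathbb E\sum_{t<\sigma}\alpha_t. \tag{5}$$

### C. Bounding the Myopic Loss

Define

$$S_t=\sum_{u<t}\mathbb E\big[s(X[u])\mid\mathcal G_{u+1}\big]+b_t(F_{T-t})\ \in[0,mT].$$

Given $X[t]$, the state $X[t+1]$ is independent of $\mathcal G_{t+1}$. Since $F_n=s+PF_{n-1}$, we obtain

$$S_{t+1}-S_t=\mathbb E\big[F_{T-t}(X[t])\mid\mathcal G_{t+1}\big]-b_t(F_{T-t}).$$

Hence $S_t$ is a martingale, and

$$\sum_{t<T}\mathbb E(S_{t+1}-S_t)^2=\operatorname{Var}S_T\le m^2T^2/4. \tag{6}$$

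Let $Z_t=I_t\,(r_{a_t}(Y_t)-\tfrac12)$. This variable is $\mathcal G_{t+1}$-measurable, and

$$\mathbb E[Z_t^2\mid\mathcal G_t]\le\frac\eta4,\qquad\mathbb E\big[Z_t\mid\mathcal G_t,X[t]\big]=\eta\Big(\frac{s(X[t])}{m}-\frac12\Big).$$

By Lemma 3,

$$\mathbb E[(S_{t+1}-S_t)Z_t\mid\mathcal G_t]=\frac\eta m\operatorname{Cov}_{b_t}(F_{T-t},s)\ge\frac\eta m\,\alpha_t\beta_t.$$

The Cauchy–Schwarz inequality then gives $\mathbb E[(S_{t+1}-S_t)^2\mid\mathcal G_t]\ge4\eta\alpha_t^2\beta_t^2/m^2$. Combining this with (6),

$$\mathbb E\sum_{t<T}\alpha_t^2\beta_t^2\le\frac{m^4T^2}{16\eta}.$$

For $t<\sigma$ we have $\beta_t>\gamma T$. A second application of Cauchy–Schwarz yields

$$\mathbb E\sum_{t<\sigma}\alpha_t\le\frac1{\gamma T}\Big(T\cdot\frac{m^4T^2}{16\eta}\Big)^{1/2}=\frac{m^2\sqrt T}{4\gamma\sqrt\eta}=\frac{\kappa T}{\sqrt2}.$$

Substituting in (5) gives $U_T(b)-V_T(b)\le(\tfrac12+1+\tfrac1{\sqrt2})\kappa T\le\tfrac94\kappa T$. This proves part (i).

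### D. Proof of Part (ii)

We use the standard two-point argument. Take two equally likely states that never change, with success probabilities $\frac12\pm d$, where $d=1/(6\sqrt T)$. A success delivers one packet, idling gives no feedback, and $\omega=1/2$. Then $U_T=dT/2$.

Each transmission contributes at most $16d^2$ to the relative entropy between the two laws of the history. By Pinsker's inequality, their total variation distance is at most $\sqrt{8Td^2}<1/2$. The expected numbers of transmissions in the two states therefore differ by at most $T/2$. Hence $V_T\le dT/4$, and $U_T-V_T\ge\sqrt T/24$. ∎

## Appendix C: Proofs of the Results in Section IV

### A. Proof of Lemma 4

Fix a stabilizing policy that satisfies (1), a user $i$ and a frame $k$. Condition on the past and on $X_i[kT]$. The other channels, the arrivals and the scheduler's coins are independent of the future of channel $i$. So during the frame, the policy acts on user $i$ as a randomized plan.

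For $q_i>0$, the expected frame total of $q_iR_i-ze_i$ is therefore at most $q_iU_T(\pi_i)$, evaluated at price $z/q_i$. By Proposition 1, this is at most $Tq_i[v_i(z/q_i)+\delta_T]$. For $q_i=0$, the total is nonpositive.

Stability gives times $t_n\to\infty$ along which $\sum_i\mathbb Eq_i[t_n]$ is bounded. Moreover, $\mathbb E\sum_{t<t_n}R_i[t]\ge t_n\lambda_i-\mathbb Eq_i[t_n]$. Sum the frame bounds over users and frames, divide by $t_n$, and use (1). The resulting inequality extends to the closure. ∎

### B. A Drift Lemma

Let $\mathcal F_t$ contain everything that happened before slot $t$, together with the states $X_i[t]$.

**Lemma 5.** *Assume (A3), and let a policy operate in periods of $L$ slots. Let $G_i(q,z,x)$ be Lipschitz in $(q,z)$ uniformly in $x$, with $G_i(0,0,x)=0$. Suppose that there is $\epsilon'>0$ such that, at every $t=kL$, with $q_i=q_i[t]$ and $z=z[t]$,*

$$\frac1L\,\mathbb E\Big[\sum_{u=t}^{t+L-1}(q_iR_i[u]-ze_i[u])\,\Big|\,\mathcal F_t\Big]\ge G_i(q_i,z,X_i[t])\quad\text{for all }i, \tag{7}$$

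$$\sum_i\pi_i\big(G_i(q_i,z,\cdot)\big)\ge\sum_iq_i(\lambda_i+\epsilon')-zM. \tag{8}$$

*Then the system is stable and (1) holds.*

**Proof:** Let $\Phi_k=\frac12\big(\sum_iq_i[kL]^2+z[kL]^2\big)$. All one-slot increments of the queues have bounded second moments. Squaring the queue recursions and using (7), we get a constant $B_1$ such that, with $t=kL$,

$$\mathbb E[\Phi_{k+1}-\Phi_k]\le B_1+L\,\mathbb E\Big[\sum_iq_i[t]\lambda_i-z[t]M-\sum_iG_i(q_i[t],z[t],X_i[t])\Big]. \tag{9}$$

We next replace $X_i[t]$ by an average over $\pi_i$. Fix $i$. Put $w_u=(q_i[u],z[u])$ and $\tilde G(w,x)=G_i(w,x)-\pi_i(G_i(w,\cdot))$. Since $w_0=0$,

$$\tilde G(w_t,X_i[t])=\sum_{u=1}^t\big[\tilde G(w_u,X_i[t])-\tilde G(w_{u-1},X_i[t])\big].$$

Given $\mathcal F_u$, the mean of the $u$-th term is at most

$$C\,|w_u-w_{u-1}|\;\|P_i^{t-u}(X_i[u],\cdot)-\pi_i\|_1$$

in absolute value, where $C$ is the Lipschitz constant. By Cauchy–Schwarz and stationarity, the expectation of this bound is $O(d_{t-u})$. By (A3), $|\mathbb E\tilde G(w_t,X_i[t])|$ is bounded uniformly in $t$.

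Combining this with (8) and (9), we obtain a constant $B_2$ such that

$$\mathbb E[\Phi_{k+1}-\Phi_k]\le B_2-L\epsilon'\sum_i\mathbb Eq_i[kL].$$

Summing over $k$ proves stability, and also gives $\mathbb Ez[kL]^2\le2B_2k$. Hence $\mathbb Ez[t]/t\to0$. Since $z[t]\ge\sum_{u<t}(\sum_ie_i[u]-M)$, constraint (1) follows. ∎

If $\lambda+\epsilon\mathbf 1\in\Lambda$, then Lemma 4 and (3) show that (8) holds with $\epsilon'=\epsilon/4$, provided that

$$\pi_i\big(G_i(q,z,\cdot)\big)\ge q\,[v_i(z/q)-\epsilon/4]\quad\text{for all } i,q,z. \tag{10}$$

### C. Proof of Proposition 2

Take $L=T$. When $z/q_i=\omega$, the policy selects a plan that is optimal at price $\omega+\xi$. Let $h_i(\omega,x)$ be the expected per-slot value of $R_i-\omega e_i$ under this random plan, started from state $x$.

The function $h_i$ is bounded and vanishes for $\omega\ge1$. It is Lipschitz in $\omega$ uniformly in $x$, because the law of $\omega+\xi$ is Lipschitz in total variation. Hence $G_i(q,z,x)=q\,h_i(z/q,x)$, taken as zero at $q=0$, is uniformly Lipschitz. It satisfies (7) with equality.

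For the selected plan $\theta$,

$$\mu_i(\theta)-\omega c_i(\theta)\ge v_i(\omega+\xi)\ge v_i(\omega)-\bar e\,\xi.$$

Since $\bar e\,\mathbb E\xi=\epsilon/4$, inequality (10) holds, and Lemma 5 applies. ∎

Lemma 5 also completes the proof of Corollary 1. Draw the plans in each frame independently from a fixed feasible mixture with throughput vector $\mu$. The left side of (7) is then linear in $(q_i,z)$, and we take it as $G_i$. For $\lambda=(1-\zeta)\mu$ with $\zeta\in(0,1)$, the queues with $\mu_i=0$ stay empty, so (8) holds for some $\epsilon'>0$. Hence $\mu\in\Lambda$.

### D. Proof of Proposition 3

We use the following guarantee [20, Corollary 3.2]. For any fixed table of rewards in $[0,1]$ with $n$ arms and $H$ rounds, Exp3 tuned to $n$ and $H$ has expected regret at most $2.63\sqrt{Hn\ln n}$ against the best arm.

Take $L=HT$. Condition on $\mathcal F_{kL}$, on the channel path during the period, and on the feedback that each mode would produce in each slot. This fixes the reward of every plan in every frame, independently of the coins of Exp3. The regret per slot is at most

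$$2\bar e\cdot2.63\sqrt{|\Theta|\ln|\Theta|/H}\le\epsilon/4.$$

Let $\bar\mu_i(\theta,x)$ and $\bar c_i(\theta,x)$ be the mean throughput and energy per slot when $\theta$ is repeated $H$ times from state $x$. Then (7) holds with

$$G_i(q,z,x)=\max_{\theta\in\Theta}\,[q\bar\mu_i(\theta,x)-z\bar c_i(\theta,x)]-q\epsilon/4.$$

This includes the case $z\ge q$, in which the maximum is zero. The function $G_i$ is uniformly Lipschitz. By stationarity, the $\pi_i$-averages of $\bar\mu_i$ and $\bar c_i$ are $\mu_i(\theta)$ and $c_i(\theta)$. The mean of a maximum is at least the maximum of the means, so (10) holds and Lemma 5 applies. ∎

## Appendix D: Proof of Proposition 4

### A. Notation

For a cubic graph with $n$ vertices and edge set $\mathcal E$, let $\tau$ be the size of a minimum vertex cover. There is a constant $c>0$ such that estimating $\tau/|\mathcal E|$ to within $c$ is NP-hard [22].

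We fix the price $3/5$ and multiply all rewards by $10$. A transmission then earns $4$ in an ON slot and $-6$ in an OFF slot. In a slot decided by a fresh fair coin, it earns $-1$ on average.

A *lane* is a run of slots decided by independent fair coins. A lane is *read* if the scheduler transmits in all of its slots. Given the observations made in a sequence of lanes, the parities of the unread lanes are independent and uniform. The parity of a lane is also uniform conditionally on its being read, because that event is decided before the last coin is seen.

### B. Amplifying the Value of One Bit

Fix an integer $p\ge1$. For a key $k\in\{0,1\}$, we define blocks of slots recursively.

- $\mathcal B_0(k)$ is a single slot, which is ON exactly when $k=1$.
- $\mathcal B_{j+1}(k)$ begins with $2p$ pairs of lanes, each lane of length $p^j$. The two lanes of each pair are numbered $0$ and $1$. Let $k_l$ be the parity of lane $k$ in pair $l$. The block continues with $\mathcal B_j(k_1),\dots,\mathcal B_j(k_{2p})$, built from fresh coins.

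The lengths satisfy $n_0=1$ and $n_{j+1}=4p^{j+1}+2pn_j$. Hence $n_j\le5(2p)^j$.

**Lemma 6.** *Let $k$ be uniform. The optimal expected reward in $\mathcal B_j(k)$ is $2p^j$ if $k$ is known at the start, and $0$ if nothing is known about $k$.*

**Proof:** For $j=0$ the two values are $2$ and $0$. Assume the claim for $j$.

For an upper bound, reveal $k$ after the lanes if it is not yet known. Each $k_l$ is then either known, because its lane was read, or uniform. The sub-blocks are conditionally independent, so their optimal values add. By induction, sub-block $l$ contributes at most $2p^j$ times the probability that lane $k$ of pair $l$ is read. Every transmission in a lane costs $1$ on average, so the expected cost of a pair is at least $p^j$ times the expected number of its lanes that are read.

If $k$ is known at the start, each pair therefore yields at most $2p^j-p^j$. Reading only lane $k$ of every pair attains this, for a total of $2p^{j+1}$.

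If $k$ is unknown, it is independent of the set of lanes read. The probability that lane $k$ of a pair is read is then half the expected number of lanes read in that pair. So the gain is at most the cost, and idling is optimal. ∎

### C. The Channel

Fix $d\ge1$. Put $p=\lceil n^{2/d}\rceil$, $\nu=2p^d\ge2n^2$ and $\ell=\lfloor\nu/|\mathcal E|\rfloor$.

The channel runs in independent rounds. Each round draws a uniform edge $\{u,w\}$ and a uniform key $k$. The *body* of the round consists of:

1. one lane of length $\ell$ for each vertex, where $\chi_x$ denotes the parity of the lane of vertex $x$;
2. $O(\log n)$ slots that spell out the edge and the bits $k\oplus\chi_u$ and $k\oplus\chi_w$;
3. the block $\mathcal B_d(k)$.

For large $n$, the body has length $L_0\le4\cdot2^d\nu$. It is preceded by $L_0+1$ or $L_0+2$ OFF slots, chosen by a fair coin, and then one ON slot that serves as a marker. The mean round length $\bar L$ is explicit, and at most $9\cdot2^d\nu$.

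The hidden state records the position in the round, the current ON/OFF value, the edge, the key and two running parities. It also records $2p$ parities at each of the $d$ levels. For fixed $d$, there are thus $K=2^{O(n^{2/d})}$ states, and the chain can be written down in time polynomial in $K$. All reachable states lead back to the marker state, whose two possible return times are consecutive integers. The chain on the reachable states is therefore irreducible and aperiodic.

### D. The Value of a Round

Let $S$ be the set of vertices whose lanes are read, and let $\operatorname{cov}(S)$ be the number of edges that it covers. The set $S$ is independent of the edge and the key.

If $S$ covers the edge, part 2 of the body reveals $k$. Otherwise $k$ remains uniform, even given all of part 2. By Lemma 6, the optimal reward of a round whose timing is known is

$$\max_S\Big[\nu\,\frac{\operatorname{cov}(S)}{|\mathcal E|}-\ell|S|\Big]+O(\log n)=\nu\Big(1-\frac\tau{|\mathcal E|}\Big)+O(n). \tag{11}$$

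Here we used $\max_S[\operatorname{cov}(S)-|S|]=|\mathcal E|-\tau$. This holds because adding one endpoint of each uncovered edge turns $S$ into a cover.

Since the rounds are independent, no policy earns more than (11) per round in the long run. A policy that is not told the timing also attains (11). It first transmits until it sees an ON slot preceded by $L_0+1$ OFF slots, which must be a marker. It then locates each later marker with one transmission. In every body it reads a minimum vertex cover and part 2, and plays optimally in $\mathcal B_d(k)$.

### E. Recovering the Cover Size

Let $\lambda^*(M)=\max\Lambda$ at budget $M$. This is nondecreasing in $M$. Let $g=\nu(1-\tau/|\mathcal E|)/(10\bar L)$.

A stabilizing policy must offer service at least equal to the arrival rate, as in the proof of Lemma 4. Hence (11) gives $\lambda^*(M)-\frac35M\le g+O(n/\bar L)$ for every $M$.

The policy described above has throughput $\mu$ and energy $M_0\le1$, with $\mu-\frac35M_0\ge g-O(n/\bar L)$. After synchronization its rounds are i.i.d. and of bounded length. By the usual quadratic drift over rounds, it stabilizes every rate below $\mu$. Thus $\lambda^*(M_0)\ge\mu$.

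Take $1/\epsilon$ to be an integer. Run the assumed algorithm at $M=\epsilon,2\epsilon,\dots,1$, and maximize its estimate of $\lambda^*(M)-\frac35M$. The result is within $2\epsilon+O(n/\bar L)$ of $g$. This determines $\tau/|\mathcal E|$ to within $180\cdot2^d\epsilon+o(1)$, which is less than $c$ for a small enough constant $\epsilon$ and large $n$.

The NP-hard problem is therefore solvable in time $2^{O(n^{2/d})}$. Since $d$ is arbitrary, the proposition follows. ∎
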